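# An Approximate Generalized SVD of Optimal Size for Least Squares Problems with Several Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized SVD supplies $n$ vectors that diagonalize a least squares problem with two blocks of rows, however the blocks are weighted. We determine how many vectors are needed for a fixed number $k$ of blocks. With $\binom{n+k-2}{k-1}$ vectors, the inverse normal matrix can be diagonalized for all weights to within a factor polynomial in $n$. No smaller number guarantees a factor independent of the data. For fixed $\varepsilon>0$, the factor can be reduced to $1+\varepsilon$ with $O(n^{k-1}\log^{k-2}n)$ vectors. We also give an iterative improvement scheme that, in exact arithmetic and after polynomial preprocessing, halves the error for any weights in $O(n^2)$ operations. These upper bounds involve no condition number.

## 1. Introduction

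We are concerned with how the solution $x(w)$ of

$$\text{(WLS)}\qquad \min_{x\in R^n}\ \sum_{i=1}^k w_i\|A_ix-b_i\|_2^2$$

depends on the weights $w_1,\dots,w_k>0$. We assume that $n,k\ge2$ and $N(A_1)\cap\dots\cap N(A_k)=\{0\}$. With

$$M_i=A_i^TA_i,\qquad M(w)=\sum_i w_iM_i,\qquad G(w)=M(w)^{-1},$$

the solution is $x(w)=G(w)\sum_i w_iA_i^Tb_i$. Several weights occur when constraints have different priorities, in multiparameter regularization [3], and in the estimation of variance components [10].

For $k=2$ the generalized singular value decomposition (GSVD) [12] provides vectors $x_1,\dots,x_n$, independent of $w$, with

$$G(w)=\sum_{j=1}^n\frac{x_jx_j^T}{w_1\|A_1x_j\|_2^2+w_2\|A_2x_j\|_2^2}.\tag{1.1}$$

Van Loan's analysis of weighting, extrapolation and iterative improvement [13] rests on this identity. It holds however ill-conditioned the data are, and it lets one decomposition serve for every weight.

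Three quadratic forms cannot in general be diagonalized together. Does anything like (1.1) survive if more than $n$ vectors are allowed? How many are required? Must the number grow with the condition of the data? To make these questions precise, write $X\preceq Y$ when $Y-X$ is positive semidefinite.

**Definition.** The vectors $x_1,\dots,x_N$ form a *$K$-frame* for $A_1,\dots,A_k$ if for every $w>0$ there are $d_j(w)\ge0$ such that

$$G(w)\ \preceq\ \sum_{j=1}^N d_j(w)\,x_jx_j^T\ \preceq\ K\,G(w).\tag{1.2}$$

A 1-frame of size $n$ is the same thing as a simultaneous diagonalization of the $M_i$. Throughout, $C$ and $c$ denote positive constants that depend only on $k$, and

$$N_*=\binom{n+k-2}{k-1}.$$

Thus $N_*=n$ for two blocks and $N_*=n(n+1)/2$ for three. Our results are as follows.

**(a)** Every family has a $K$-frame of size $N_*$ with $K\le Cn^{O(k)}$. If each $A_i$ has full column rank, such a frame is produced by a random elimination. For three square blocks this takes $O(n^3)$ operations (Theorem 4.2).

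**(b)** For every $K$, however large, some family has no $K$-frame with fewer than $N_*$ vectors (Theorem 3.1).

**(c)** For $0<\varepsilon\le1$, every family has a $(1+\varepsilon)$-frame of size at most $Cn^{k-1}(\varepsilon^{-1}\log(n/\varepsilon))^{k-2}$ (Theorem 5.3).

**(d)** In exact arithmetic, after preprocessing that is polynomial in $n$ for fixed $k$, (WLS) can be solved for any weights by an iteration that costs $Cn^2$ operations per step and halves the error in the $M(w)$-norm (Theorem 6.1).

Existing extensions of the GSVD have other aims. The higher-order GSVD [9] retains a common basis but gives up orthogonality of the left factors, so it does not diagonalize $M(w)$. He and Kressner [6] treat families that are exactly or nearly diagonalizable by congruence. Wang and Jiang [14] write quadratic forms as restrictions of diagonal forms in a larger space, which gives an expansion of $M(w)$ but not of its inverse.

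Inequality (1.2) is the requirement met by robust subspace correction methods, where the need to capture near-nullspaces is well understood [8]. In applications, several weights are handled by factoring on a grid [10], whose size grows with the range of weights that matters. Finiteness results for families of lattices over a valued field [7] are a non-Archimedean relative of our problem. We know of no earlier determination of the size of a frame.

Section 2 collects two elementary constructions, and Section 3 proves the lower bound. The two main constructions occupy Sections 4 and 5. Iterative improvement and some open questions follow.

## 2. A Frame Expansion of $x(w)$

Frames depend only on the $M_i$, so we replace each $A_i$ by an $n\times n$ matrix with the same $M_i$. Let $A$ be the $kn\times n$ matrix obtained by stacking the blocks. A set $S$ of its rows has *type* $\beta=(\beta_1,\dots,\beta_k)$ if it contains $\beta_i$ rows of block $i$. We write $|\beta|=\sum\beta_i$, $w^\beta=\prod w_i^{\beta_i}$ and $\beta!=\prod\beta_i!$. The Cauchy-Binet formula gives

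$$\det M(w)=\sum_{|\beta|=n}p_\beta w^\beta,\qquad p_\beta=\sum_{S\text{ of type }\beta}\det(A_S)^2.\tag{2.1}$$

There are at most $(n+1)^{k-1}$ types with $|\beta|=n$, and exactly $N_*$ types $\alpha$ with $|\alpha|=n-1$.

Our first observation is a variant of the determinantal formula for weighted least squares solutions in [5].

**Theorem 2.1**

Every family has a 1-frame of size at most $nN_*$.

**Proof**

For any vector $y$,

$$y^T\operatorname{adj}(M(w))\,y=\det(M(w)+yy^T)-\det M(w)=\sum_{|\alpha|=n-1}w^\alpha\sum_{S\text{ of type }\alpha}\det\begin{bmatrix}A_S\\y^T\end{bmatrix}^2 .$$

Hence $G(w)$ is a nonnegative combination of $N_*$ fixed positive semidefinite matrices. Take $n$ orthonormal eigenvectors of each. □

With a 1-frame we have

$$x(w)=\sum_j\varphi_j(w)\,\frac{\sum_iw_i(A_ix_j)^Tb_i}{\sum_iw_i\|A_ix_j\|_2^2}\,x_j,\qquad \varphi_j=d_j\,x_j^TM(w)x_j,\tag{2.2}$$

where $0\le\varphi_j\le1$ and $\sum\varphi_j=n$. This is the counterpart of the GSVD expansion in [13], where every $\varphi_j$ is one. With a $K$-frame, the right side of (2.2) has relative error at most $K-1$ in the norm $(x^TM(w)x)^{1/2}$.

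The next lemma allows us to assume that the blocks are nonsingular.

**Lemma 2.2**

Fix $n,k,N$ and $K$. If every family of nonsingular blocks has a $K$-frame of size $N$, then so does every family.

**Proof**

Take frames of unit vectors for the matrices $M_i+\tau I$, and let $\tau\to0$ along a sequence on which the vectors converge. For fixed $w$ the coefficients in (1.2) remain bounded, as one sees by taking traces. Passing to a further subsequence gives (1.2) for the limiting vectors. □

For well-conditioned data one can use a grid of ordinary GSVDs.

**Theorem 2.3**

If $I\preceq M_i\preceq\kappa I$ for all $i$ and $0<\varepsilon\le1$, then there is a $(1+\varepsilon)$-frame of size at most $Cn(\varepsilon^{-1}\log(2\kappa/\varepsilon))^{k-2}$.

**Proof**

Scale $w$ so that $\max_{i<k}w_i=1$. Raise each $w_i$ with $i<k$ to at least $\varepsilon/(4k\kappa)$, and then round it up to a power of $e^{\varepsilon/4}$. This increases $M(w)$ by a factor of at most $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$. At most $C(\varepsilon^{-1}\log(2\kappa/\varepsilon))^{k-2}$ matrices $\sum_{i<k}w_iM_i$ arise. Diagonalize each together with $M_k$ and use (1.1). □

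## 3. Obstacles Created by a Third Weight

If $k$ flags of subspaces are in general position, their intersections include $N_*$ lines [1]. We choose the blocks so that suitable weights single out each of these lines.

**Theorem 3.1**

Let $K\ge1$.

(a) There are nonsingular $A_1,\dots,A_k$ for which every $K$-frame has at least $N_*$ vectors.

(b) For each $\kappa\ge1$ there is a family with $I\preceq M_i\preceq\kappa I$ for which every $K$-frame has at least

$$c\,n\,\min\{n,\ \log\kappa/\log(Kn)\}^{k-2}$$

vectors.

**Proof**

Let $2\le L\le n$ and $\sigma=(n+1)^{-k-2}$. We first choose unit row vectors $f_{il}\in R^L$ for $i\le k$ and $l\le L$. For a type $\beta$, let $F_\beta$ consist of the rows $f_{il}$ with $l\le\beta_i$. We require that

$$\sigma_{\min}(F_\beta)\ge\sigma\qquad\text{whenever }|\beta|=L.\tag{3.1}$$

Choose the rows independently and uniformly on the sphere. A given row of $F_\beta$ is within $\tau$ of the span of the others with probability at most $\tau\sqrt L$. There are at most $L(L+1)^{k-1}$ such events, so for $\tau=(L+1)^{-k-1}$ all can be avoided. Then $\|F_\beta^{-1}\|_F\le\sqrt L/\tau$, which gives (3.1).

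Put $r=\lfloor n/L\rfloor$, $\Gamma=9kKn/\sigma^2$ and

$$M_i=\Big(\sum_{l=1}^L\Gamma^{-l}f_{il}^Tf_{il}\Big)\otimes I_r .$$

If $rL<n$, append an identity block. A frame for the enlarged family projects to a frame for the original one, so we may ignore this block. Note that $\Gamma^{-L-1}I\preceq M_i\preceq I$.

Consider a $K$-frame of unit vectors. For $|\alpha|=L-1$ let $B_\alpha=F_\alpha\otimes I_r$, and call $x_j$ *close to* $\alpha$ if $\|B_\alpha x_j\|_2<\sigma/2$. If $\alpha\ne\alpha'$, the rows of $F_\alpha$ and $F_{\alpha'}$ together include those of some $F_\beta$ with $|\beta|=L$. By (3.1), no vector is close to both.

We claim that at least $r$ vectors are close to each $\alpha$. Take $w_i=\Gamma^{\alpha_i}$. Then $B_\alpha^TB_\alpha\preceq M(w)$, and so

$$\frac{\sigma^2}{4}\sum_{j\text{ not close}}d_j\le K\operatorname{tr}(B_\alpha G(w)B_\alpha^T)\le Kn.$$

If the claim fails, the $r$-dimensional nullspace of $B_\alpha$ contains a unit vector $y$ orthogonal to all close vectors. We have $y^TM(w)y\le k\sum_{l\ge1}\Gamma^{-l}\le2k/\Gamma$, whence

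$$\frac{\Gamma}{2k}\le y^TG(w)y\le\sum_{j\text{ not close}}d_j\le\frac{4Kn}{\sigma^2}.$$

This contradicts the choice of $\Gamma$.

The frame therefore has at least $r\binom{L+k-2}{k-1}\ge cnL^{k-2}$ vectors. Taking $L=n$ proves (a). For (b), take the largest $L\le n$ with $\Gamma^{L+1}\le\kappa$, rescale the $M_i$, and use $\log\Gamma\le C\log(Kn)$. If there is no such $L\ge2$, the trivial bound $N\ge n$ suffices. □

## 4. A Random Elimination Procedure

We now show that the example of Section 3 is the worst one. The lines determined by $k$ *random* flags, one drawn from each block, form a frame.

Assume that each $A_i$ is nonsingular. Then every $p_\beta$ is positive, because an independent set of fewer than $n$ rows can be extended by a row of any block. The procedure is

$$\begin{aligned}
&\text{(a)}\quad F_i:=\Omega_iA_i,\text{ where the }\Omega_i\in R^{n\times n}\text{ have independent }N(0,1)\text{ entries.}\\
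&\text{(b)}\quad\text{For each }|\alpha|=n-1,\text{ find }x_\alpha\ne0\text{ annihilated by the first }\alpha_i\text{ rows of every }F_i.
\end{aligned}\tag{4.1}$$

Let $F$ be the stack of the $F_i$, let $f_{il}$ be row $l$ of $F_i$, and let $S_\beta=\{f_{il}:l\le\beta_i\}$.

The essential point is that the size of a minor of $F$ is nearly determined by its type. Squared minors of this kind are Barvinok's estimators for mixed discriminants [2], whose general guarantee is an exponential factor. With only $k$ distinct matrices the factor is polynomial.

**Lemma 4.1**

Let $S$ be a fixed set of $n$ rows of type $\beta$, and let $\Delta_S=\det(F_S)^2/(\beta!\,p_\beta)$. Then

$$E\,\Delta_S=1\qquad\text{and}\qquad E\,\Delta_S^{-1/4}\le(4n)^{k/2}.$$

**Proof**

Let $\phi$ be an alternating $l$-linear form on $R^n$, let $g_1,\dots,g_l$ be independent standard Gaussian vectors, and let $u_1,\dots,u_n$ be any orthonormal basis. Then

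$$E\,\phi(g_1,\dots,g_l)^2=l!\sum_{|J|=l}\phi(u_J)^2,\qquad E\,\phi(u_1,g_2,\dots,g_l)^2=(l-1)!\sum_{|J|=l,\ 1\in J}\phi(u_J)^2.\tag{4.2}$$

Applying the first identity to each block gives $E\,\Delta_S=1$.

Expose the rows of $S$ one at a time, and let $X_j$ be the conditional expectation of $\Delta_S$ given the first $j$ rows. Suppose the next row is $g^TA_i$, and that $l$ rows of $S$ in block $i$, including this one, are still unexposed. Then $X_{j+1}=g^TQg$, where $Q\succeq0$ depends on the exposed rows and $\operatorname{tr}Q=X_j$.

The second quantity in (4.2) is at most $1/l$ times the first. (This is the familiar Pauli bound for antisymmetric tensors.) Averaging over the unexposed rows of the other blocks, we obtain $Q\preceq(X_j/l)I$.

Thus $X_{j+1}/X_j$ is conditionally distributed as $\sum q_r\xi_r^2$, with independent standard normal $\xi_r$, $0\le q_r\le1/l$ and $\sum q_r=1$. Such a vector $q$ is a convex combination of vectors having $l$ entries equal to $1/l$ and the rest zero. By convexity,

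$$E\big[(X_{j+1}/X_j)^{-1/4}\mid\text{first }j\text{ rows}\big]\le a_l:=E(\chi_l^2/l)^{-1/4}.$$

Here $a_1=2^{-1/4}\Gamma(1/4)/\sqrt\pi<1.73$ and $a_2=\Gamma(3/4)<1.23$. For $l\ge3$, Jensen's inequality gives $a_l\le(l/(l-2))^{1/4}$. Hence $a_1\cdots a_b\le2\sqrt n$ for every $b\le n$. Multiplying over the $k$ blocks completes the proof. □

**Theorem 4.2**

Let the $A_i$ be nonsingular and let $0<\theta<1$. With probability at least $1-\theta$, the $N_*$ vectors of (4.1) form a $K$-frame with

$$K\le C\,n^{48k+39}\,\theta^{-32},$$

and only $n$ of them are needed for each $w$. Consequently every family, whatever the ranks of its blocks, has a $K$-frame of size $N_*$ with $K\le Cn^{48k+39}$.

**Proof**

Let $\mathcal S$ consist of all sets obtained from some $S_\beta$, $|\beta|=n$, by exchanging at most one row. Then $|\mathcal S|\le kn^2(n+1)^{k-1}$. We ask that

$$R^{-1}\le\Delta_S\le R\quad(S\in\mathcal S),\qquad \|\Omega_i\|_2^2\le R,\qquad\|\Omega_i^{-1}\|_2^2\le R.\tag{4.3}$$

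By Lemma 4.1, a given $S$ fails with probability at most $(4n)^{k/2}R^{-1/4}+R^{-1}$. The last two conditions fail with probability at most $n^2/R$ and $n^{3/2}R^{-1/2}$, as follows by considering the entries of $\Omega_i$ and the distance from each row to the span of the others. Hence (4.3) holds with probability at least $1-\theta$ for $R=Cn^{6k+4}\theta^{-4}$.

Assume (4.3), an event that does not involve $w$. Given $w$, choose $\beta$ to maximize $p_\beta w^\beta$, and put $S=S_\beta$.

*The leading rows represent the whole problem.* Let $B$ be $F$ with block $i$ multiplied by $\sqrt{w_i}$, and let $Z=BB_S^{-1}$. By Cramer's rule, each nonzero entry of $Z$ is $\pm\det B_{S'}/\det B_S$ for some $S'\in\mathcal S$. If $S'$ has type $\beta'$, the square of this entry is at most

$$R^2\,\frac{\beta'!\,p_{\beta'}w^{\beta'}}{\beta!\,p_\beta w^\beta}\le nR^2.$$

Therefore

$$B_S^TB_S\preceq B^TB\preceq kn^3R^2\,B_S^TB_S,\qquad R^{-1}M(w)\preceq B^TB\preceq R\,M(w).\tag{4.4}$$

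Moreover, if $Y_i$ holds the columns of $F_S^{-1}$ that correspond to block $i$, then

$$(B_S^TB_S)^{-1}=\sum_iw_i^{-1}Y_iY_i^T.\tag{4.5}$$

*Frame vectors can replace the columns of $Y_i$.* Fix $i$ with $b=\beta_i\ge1$, and fix any $j\ne i$. For $l=1,\dots,b$ put

$$\alpha^{(l)}=\beta-(b-l+1)e_i+(b-l)e_j,$$

and let $z_l$ be $x_{\alpha^{(l)}}$, scaled so that $f_{il}z_l=1$. Each $z_l$ is annihilated by the rows of $S$ outside block $i$. Hence

$$X_i:=[z_1,\dots,z_b]=Y_iL,\qquad L_{rl}=f_{ir}z_l,$$

and $L$ is unit lower triangular. For $r>l$, the entry $L_{rl}$ is a ratio of two minors of the same type $\alpha^{(l)}+e_i$, both in $\mathcal S$. Thus $|L_{rl}|\le R$.

To bound $L^{-1}$, expand $f_{il}$ in the basis $S_{\alpha^{(l)}+e_j}$. This gives

$$f_{il}-\sum_{r<l}c_rf_{ir}=h,$$

where $h$ is a combination of the basis rows outside block $i$. Each $c_r$ is a ratio of two minors of type $\alpha^{(l)}+e_j$, both in $\mathcal S$, so $|c_r|\le R$. The left side takes the value one at $z_l$ and annihilates $z_m$ for $m>l$. The right side annihilates $z_m$ for $m<l$, because then $\alpha^{(m)}_j\ge\alpha^{(l)}_j+1$. Hence row $l$ of $L^{-1}$ is $(-c_1,\dots,-c_{l-1},1,0,\dots,0)$.

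It follows that $\|L\|_2,\|L^{-1}\|_2\le nR$, and so

$$(nR)^{-2}Y_iY_i^T\preceq X_iX_i^T\preceq(nR)^2Y_iY_i^T.$$

Together with (4.4) and (4.5), this shows that a multiple of $\sum_iw_i^{-1}X_iX_i^T$ satisfies (1.2) with $K=kn^7R^8$. The last assertion of the theorem follows from Lemma 2.2 with $\theta=1/2$. □

The simultaneous control of $L$ and $L^{-1}$ is in the spirit of the analysis of unpivoted elimination on Gaussian matrices in [11]. We have not tried to optimize the exponent.

The frame is cheap to compute. Let $J$ reverse the order of the columns, and let $F_2F_1^{-1}J=LU$ be an LU factorization. The columns of $F_1^{-1}JU^{-1}$ are the $x_\alpha$ with $\alpha_3=\dots=\alpha_k=0$. For $|\gamma|=n-2$, $i\ge3$ and $f=f_{i,\gamma_i+1}$, the others follow from

$$x_{\gamma+e_i}=(fx_{\gamma+e_1})\,x_{\gamma+e_2}-(fx_{\gamma+e_2})\,x_{\gamma+e_1}.$$

The right side is annihilated by the required rows, and it is nonzero because every $F_{S_\beta}$ is nonsingular almost surely. The total cost is $O(kn^3+nN_*)$.

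## 5. Extrapolation from a Few Anchor Weights

To reach the factor $1+\varepsilon$ we return to a grid of GSVDs and show that most of it is redundant. Write $w_i=e^{t_i}$, and regard $M$ and $G$ as functions of $t$. Put

$$P_i=w_iM^{-1/2}M_iM^{-1/2},\qquad m_i=\operatorname{tr}P_i,\qquad c_{ij}=\operatorname{tr}(P_iP_j)\ge0 .$$

For a set $T$ of blocks, let $P_T=\sum_{i\in T}P_i$ and

$$v_T=\operatorname{tr}P_T(I-P_T)=\sum_{i\in T,\ j\notin T}c_{ij}.$$

This measures the coupling between $T$ and the remaining blocks. Finally, let $\pi_t(\beta)=p_\beta w^\beta/\det M$, which by (2.1) is a probability distribution on types. Call $\beta$ *likely* at $t$ if $\pi_t(\beta)\ge(n+1)^{1-k}$. At every $t$ some type is likely.

For $p_\beta>0$, let $\Theta(\beta)$ be the set of signed sums of at most $k-1$ of the finite numbers $\log(p_\beta/p_{\beta+e_a-e_b})$. It has at most $(2k^2)^{k-1}$ elements. The first lemma says that two blocks can be coupled only when the ratio of their weights is near one of a few critical values.

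**Lemma 5.1**

Let $\beta$ be likely at $t$, let $i\ne j$, and let $0<\gamma\le1$. Suppose that $v_T\ge\gamma$ for every $T$ containing $i$ but not $j$, as is the case if $c_{ij}\ge\gamma$. Then

$$\operatorname{dist}(t_j-t_i,\ \Theta(\beta))\le\Lambda(\gamma):=k\log\frac{k^2(n+1)^{k+1}}{\gamma}.$$

**Proof**

We first show that for every $T$,

$$v_T\,\pi_t(\beta)\le n^2\sum\pi_t(\beta+e_a-e_b),\tag{5.1}$$

where the sum is over ordered pairs $(a,b)$ with exactly one member in $T$.

Let $B$ be $A$ with block $a$ multiplied by $\sqrt{w_a}$. Let $S$ be a set of type $\beta$ with $B_S$ nonsingular, and put $Z=BB_S^{-1}$. In the coordinates $B_Sx$, the matrix $M$ becomes $Z^TZ\succeq I$. Call an entry of $Z$ *crossing* if exactly one of its row and its column belongs to $T$.

Let $q=\sum_{a\in T}\beta_a$. Apply Ky Fan's minimum principle on the $n-q$ coordinates that lie outside $T$. It shows that the sum of the $n-q$ smallest eigenvalues of $P_T$ is at most the sum of squares of the crossing entries in those columns. The other $q$ columns bound the $q$ smallest eigenvalues of $I-P_T$ in the same way. Since $\nu(1-\nu)\le\min\{\nu,1-\nu\}$ on $[0,1]$, it follows that $v_T$ is at most the sum of squares of all crossing entries.

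Multiply this inequality by $\det(B_S)^2$, use Cramer's rule, and sum over $S$. A given set of type $\beta+e_a-e_b$ arises from at most $n^2$ exchanges, and (5.1) follows.

Now join $a$ and $b$ by an undirected edge if $\pi_t(\beta+e_a-e_b)\ge\gamma\pi_t(\beta)/(kn)^2$. Applying (5.1) to the component of $i$ shows that this component contains $j$. Along an edge,

$$\frac{\gamma}{(kn)^2}\le e^{t_a-t_b}\,\frac{p_{\beta+e_a-e_b}}{p_\beta}\le(n+1)^{k-1}.$$

Take logarithms and add along a simple path from $i$ to $j$. □

We next compare $t$ with a point $t'\ge t$ such that $t'_i=t_i$. Coordinates $t'_j=\infty$ are allowed. In that case $G(t')$ means the monotone limit, which corresponds to imposing $A_jx=0$ exactly, and $m_i(t')=w_i\operatorname{tr}(M_iG(t'))$.

Put $B_i=\sqrt{w_i}A_i$, $\Phi=G(t)B_i^T$, $\Phi'=G(t')B_i^T$ and $M=M(t)$. If $0\preceq D\preceq G(t)$, then $DMD\preceq D$. Applying this to $G(t)$, to $G(t')$ and to their difference gives

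$$\|M^{1/2}\Phi\|_2\le1,\qquad\|M^{1/2}\Phi'\|_2\le1,\qquad\|M^{1/2}(\Phi-\Phi')\|_2^2\le m_i(t)-m_i(t').\tag{5.2}$$

Thus the contribution of block $i$ at $t$ can be read off at a distant point $t'$, provided that $m_i$ has hardly changed.

**Lemma 5.2**

Let $0<h\le1$, $0<\eta<1$ and $\delta=c\,\eta^4n^{-2k}$, with $c$ sufficiently small. For every $i$ and every $t$ in the lattice $(hZ)^k$ there is a point $t'\ge t$, with $t'_i=t_i$ and coordinates in $hZ\cup\{\infty\}$, such that

(a) $m_i(t)-m_i(t')\le\eta^2$;

(b) some lattice point $t''$ agrees with $t'$ in all its finite coordinates and has $c_{ij}(t'')\ge\delta$ for every $j\ne i$ with $t'_j<\infty$.

**Proof**

Starting from $t$, repeat the following step indefinitely: increase $t_j$ by $h$ for every $j\ne i$ with $c_{ij}<\delta$. Let $t'$ be the limit. A coordinate with a finite limit is eventually never increased, so any sufficiently late iterate satisfies (b).

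Since $(M+E)^{-1}\succeq G-GEG$ for $E\succeq0$, one step lowers $m_i$ by at most $(e^h-1)\sum c_{ij}\le2h\sum c_{ij}$. The sums are over the coordinates that are increased.

The steps that increase $t_j$ start from distinct values of $t_j-t_i$. By Lemma 5.1, at most $Cn^{k-1}\Lambda(\gamma)/h$ of them have $c_{ij}\ge\gamma$. All of them have $c_{ij}<\delta$. Integrating over $\gamma$, we find that the total decrease of $m_i$ is at most

$$Cn^{k-1}\int_0^\delta\Lambda(\gamma)\,d\gamma\le Cn^k\sqrt\delta\le\eta^2.\qquad\square$$

**Theorem 5.3**

For $0<\varepsilon\le1$, every family has a $(1+\varepsilon)$-frame of size at most

$$C\,n^{k-1}\big(\varepsilon^{-1}\log(n/\varepsilon)\big)^{k-2}.$$

**Proof**

By Lemma 2.2 we may assume that the blocks are nonsingular. Put $h=\varepsilon/10$ and $\eta=c(\varepsilon/n)^2$ with $c$ small, and take $\delta$ from Lemma 5.2. Call a lattice point an *anchor* if $c_{kj}\ge\delta$ there for all $j<k$.

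For any $t$, diagonalize $M'=\sum_{j<k}w_jM_j$ together with $M_k$. This gives vectors $z_1,\dots,z_n$ with $z_b^TM'z_b=1$ and $w_kz_b^TM_kz_b=y_b$, where $y_1\ge\dots\ge y_n>0$. We choose the directions of the $z_b$ to depend only on the differences $t_j-t_1$ for $2\le j<k$. Call $b$ *active* if $\eta\le y_b\le1/\eta$. The frame consists of the directions $z_b$ that are active at some anchor.

*Size of the frame.* Let $b$ be active at the anchor $t$. If $w_k$ is multiplied by $\sigma$, the probability that $\beta_k=l$ becomes proportional to $\sigma^lE_l$, where $E_l$ is the $l$-th elementary symmetric function of $y_1,\dots,y_n$.

Take $\sigma=E_{b-1}/E_b$. The $E_l$ are log-concave by Newton's inequalities, so $b$ is then a most probable value of $\beta_k$. At most $(n+1)^{k-2}$ types have $\beta_k=b$, so one such type $\beta$ is likely at the new point.

Adding an index to a $(b-1)$-subset shows that $bE_b\ge y_bE_{b-1}$. Removing the largest index from a $b$-subset shows that $E_b\le ny_bE_{b-1}$. Hence $\eta/n\le\sigma\le n/\eta$.

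Now $v_T=\sum\mu/(1+\mu)^2$, where $\mu$ runs over the eigenvalues of the pencil $(\sum_{j\in T}w_jM_j,\ \sum_{j\notin T}w_jM_j)$. The change in $w_k$ alters each $\mu$, and therefore $v_T$, by a factor of at most $n/\eta$. By Lemma 5.1, each $t_j-t_k-\log\sigma$ with $j<k$ lies within $\Lambda=\Lambda(\delta\eta/n)$ of $\Theta(\beta)$.

Thus $\beta$ determines $b$, and it confines each of the $k-2$ differences $t_j-t_1$ to at most $C\Lambda/h$ lattice values. Since $\Lambda\le C\log(n/\varepsilon)$, the stated size follows.

*Accuracy.* Rounding $t$ to the lattice changes $G$ by a factor within $e^{\pm h/2}$, so let $t$ be a lattice point. Define

$$H(t)=\sum_b\frac{y_b}{(1+y_b)^3}\,z_bz_b^T=\Phi(I-B_k\Phi)\Phi^T,\qquad\Phi=G(t)B_k^T.$$

Write $G_s$ and $H_s$ for the values of $G$ and $H$ when $w_k$ is replaced by $s$. Put $\rho_s=\min\{1,s/w_k\}$, and note that $\rho_sG_s\preceq G(t)$. The identity

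$$\frac1{1+a}=2\int_0^\infty\min\{1,y/a\}\,\frac{y}{(1+y)^3}\,\frac{dy}{y}$$

shows that $G(t)=2\int_0^\infty\rho_sH_s\,ds/s$. The logarithm of each scalar integrand has slope at most 2 in modulus as a function of $\log s$. Therefore

$$e^{-h}G(t)\preceq2h\sum_{\log s\in hZ}\rho_sH_s\preceq e^hG(t).\tag{5.3}$$

Discard the values of $s$ at which no index is active. In direction $z_b$, the term for $s$ is at most $2h\min\{y_b,1/y_b\}$ times the corresponding term of $G(t)$, with $y_b$ evaluated at $s$. Summing two geometric series bounds the loss by $8\eta\,G(t)$. At most $n(1+2h^{-1}\log(1/\eta))$ values of $s$ remain.

For each of these, apply Lemma 5.2 with $i=k$ to obtain a point $t'$. Changing the three factors of $H$ one at a time and using (5.2), we find

$$-3\eta\,G_s\preceq H_s-H(t')\preceq3\eta\,G_s.$$

If $t'$ has an infinite coordinate, then $G(t')=0$ and $H(t')=0$, because the blocks are nonsingular. Otherwise $t'$ is an anchor. Deleting the inactive terms of $H(t')$ changes it by at most $\eta G(t')\preceq\eta G_s$, and leaves a nonnegative combination of outer products of frame vectors.

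After these replacements, the sum in (5.3) has changed by at most

$$\big[8\eta+8n\eta(1+2\log(1/\eta))\big]\,G(t)\preceq(\varepsilon/10)\,G(t).$$

Allowing for the rounding, the resulting factor is at most $e^h(e^h+\varepsilon/10)/(e^{-h}-\varepsilon/10)\le1+\varepsilon$. □

Theorems 2.3, 3.1 and 5.3 together describe the role of conditioning.

**Corollary 5.4**

Fix $k$ and $K>1$, and let $\kappa\ge2$. Over families with $I\preceq M_i\preceq\kappa I$, the worst-case size of a smallest $K$-frame is

$$n\,\min\{n,\log\kappa\}^{k-2},$$

to within a factor $O(\log^{k-2}n)$ in either direction.

## 6. Iterative Improvement Without Refactorization

The improvement scheme in [13] reuses one factorization, and its rate depends on how the weight compares with the largest generalized singular value. With a table of factorizations at anchor weights, the rate can be made independent of both the data and the weights.

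We count operations in exact real arithmetic, including comparisons, logarithms, exponentials and rounding to an integer. The blocks may have any ranks.

**Theorem 6.1**

From $M_1,\dots,M_k$ one can build, in $Cn^{k+2}\log^{k-1}n$ operations, a table of at most $Cn^{k-1}\log^{k-1}n$ matrices of order $n$ with the following property. For any $w>0$, a matrix $\hat G$ can be formed in $Cn^2$ operations such that each step of

$$x:=x+\hat G\sum_iw_i\,(A_i^Tb_i-M_ix)\tag{6.1}$$

at least halves the $M(w)$-norm of $x-x(w)$. Once the vectors $A_i^Tb_i$ are known, a step costs $Cn^2$ operations.

**Proof**

Take $h=1/10$, $\eta=1/(20k)$ and $\delta$ as in Lemma 5.2. Compute the $p_\beta$ by interpolating $\det M(w)$ on a product grid of $(n+1)^{k-1}$ points.

For each $i$ and each $\beta$ with $p_\beta>0$, list the points $t'$ such that $t'_i=0$ and every other coordinate is either $\infty$ or a multiple of $h$ within $\Lambda(\delta)$ of $\Theta(\beta)$. There are at most $Cn^{k-1}\log^{k-1}n$ such points. For each, store $m_i(t')$ and $G(t')M_iG(t')$, at a cost of $Cn^3$ operations.

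Given $w$, round $\log w$ to a lattice point $t$. Then

$$G(t)=\sum_ie^{t_i}\,G(t)M_iG(t).$$

To approximate term $i$, use homogeneity to shift $t$ so that $t_i=0$. Among the points $t'\ge t$ listed for $i$, select one with the largest $m_i(t')$. A range tree [4] does this in a number of operations polynomial in $\log n$.

By Lemma 5.2(b) and Lemma 5.1, the point supplied by Lemma 5.2 is on the list. Hence the selected point has $m_i(t)-m_i(t')\le\eta^2$. By (5.2), its stored matrix differs from term $i$ by at most $2\eta\,G(t)$ in either direction.

Let $\hat G$ be the sum of the $k$ selected matrices, each rescaled to undo its shift. Then

$$0.9\,e^{-h/2}G(w)\preceq\hat G\preceq1.1\,e^{h/2}G(w).$$

The error in (6.1) is multiplied at each step by $I-\hat GM(w)$, whose $M(w)$-norm is therefore less than $1/2$. □

## 7. Conclusions

The $n$ vectors of the GSVD are the case $k=2$ of a general count. Exactly $\binom{n+k-2}{k-1}$ vectors are needed in the worst case to serve all weights with a factor independent of the data. For fixed $k$ and $\varepsilon$, a polylogarithmic multiple of that number achieves the factor $1+\varepsilon$.

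These are results about dense matrices in exact arithmetic. The constants are large, and we have made no numerical experiments. The following questions remain.

(i) How large must an exact frame be? Theorems 2.1 and 3.1 place the answer between $N_*$ and $nN_*$.

(ii) What is the best factor $K$ attainable with exactly $N_*$ vectors? Can the logarithms be removed from Theorem 5.3?

(iii) Can the table of Theorem 6.1 be built for three blocks at nearly the cost of one GSVD?

(iv) Can (4.1) and (6.1) be implemented stably in floating point arithmetic, and in a way that exploits sparsity?
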